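\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bo}{\mathbf{0}}

\title{On Rates of Convergence to Essential Singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A descent method applied to a rational function $f=p/q$ on $\R^n$ may approach a point at which $f$ has no limit. McClatchey proved convergence to such a point for bounded $f$, under a condition on the direction of approach. His rates also require a bound on step lengths that line searches typically violate there. We prove a {\L}ojasiewicz inequality that persists when a multiple of $\nabla\log|q|$ is subtracted from the gradient. It yields convergence and rates under weaker descent and step conditions, with no condition on directions. We then give an explicit correction of steepest descent that satisfies these conditions for every rational function. Whenever its iterates have a cluster point and its values are bounded below, the iterates converge at a rate $O(k^{-\gamma})$, where $\gamma>0$ depends only on the dimension and the degree. Steepest descent itself has no such guarantee. Under McClatchey's condition on directions its values converge at the sharp rate $O(1/k)$, but without that condition its error can be of order $(\log\cdots\log k)^{-1/2}$, with $n-2$ logarithms. We apply the results to ill-posed low-rank tensor approximation.
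\end{abstract}

\section{Introduction}\label{sec:intro}

The {\L}ojasiewicz gradient inequality is the standard tool for proving that the iterates of a nonconvex optimization method converge. Absil, Mahony and Andrews \cite{AMA} used it to show that, for real-analytic $f$, a sequence with a cluster point converges if its tail satisfies
\begin{gather}
f(\bx_k)-f(\bx_{k+1})\ge\sigma\,\|\nabla f(\bx_k)\|\,\|\bx_{k+1}-\bx_k\|,\tag{A1}\label{A1}\\
f(\bx_k)=f(\bx_{k+1})\ \Longrightarrow\ \bx_k=\bx_{k+1}\tag{A2}\label{A2}
\end{gather}
for some $\sigma>0$. The rate is geometric or polynomial \cite{SU} if, for some $\kappa>0$, the tail also satisfies
\begin{equation}
\|\bx_{k+1}-\bx_k\|\ge\kappa\,\|\nabla f(\bx_k)\|.\tag{A3}\label{A3}
\end{equation}

Tensor approximation leads outside this setting. A tensor need not have a best approximation of a given rank \cite{dSL}, and then the parameters of any minimizing sequence diverge. Eliminating their scale turns the error into a bounded rational function, and the normalized parameters approach the zero set of its denominator. The singularities there can be \emph{essential}, meaning that the function stays bounded but has no limit.

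McClatchey \cite[Theorems 15 and 16]{McC} extended the two results above to bounded rational functions $f=p/q$ and to cluster points $\bx^*$ with $q(\bx^*)=0$. Let $q_m$ be the nonzero homogeneous part of $q(\bx^*+\,\cdot\,)$ of least degree $m$. His additional hypothesis is that
\begin{equation}
q_m\ne0\ \text{ at every cluster point of }\ \frac{\bx_k-\bx^*}{\|\bx_k-\bx^*\|}.\tag{A4}\label{A4}
\end{equation}
This hypothesis can be removed from both theorems by combining the proofs in \cite{AMA,SU} with the following older inequality. We do not claim that step as new.

\begin{theorem}[Kurdyka and Parusi\'nski \cite{KP}; see also \cite{Kur}]\label{thm:KP}
Let $f$ be a $C^1$ semialgebraic function on a bounded open set, and let $L\in\R$. There are $c,\delta>0$ and $\theta\in(0,1/2]$ such that $\|\nabla f(\bx)\|\ge c|f(\bx)-L|^{1-\theta}$ whenever $0<|f(\bx)-L|<\delta$.
\end{theorem}

The harder obstacle is \eqref{A3}. The Hessian is unbounded near an essential singularity, so the usual verification of \eqref{A3} fails, as McClatchey points out. He therefore obtains no rate for an actual algorithm at such a point. The nonsmooth theory of \cite{ABS} assumes an analogue of \eqref{A3}. The rates in \cite{FGP} allow vanishing step sizes, but they are stated in terms of sums of step sizes, which remain to be estimated. The fractional programming methods of \cite{BC,BDL} assume that the denominator is positive on a closed feasible set. In continuous time, trajectories are now known not to oscillate, even at the boundary of the domain \cite{DJK}, but this does not bound the number of steps of a line search.

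We obtain rates by letting the descent conditions involve the denominator. Throughout, $p$ and $q\not\equiv0$ are polynomials on $\R^n$ of degree at most $d$, and $f=p/q$ has domain $\Omega=\{q\ne0\}$. For $\bx\in\Omega$ and $\mu\in\R$, put
\[
\bw(\bx)=\frac{\nabla q(\bx)}{q(\bx)},\qquad \bv(\bx,\mu)=\nabla f(\bx)-\mu\,\bw(\bx).
\]
Given $\{\bx_k\}\subset\Omega$, choose any $\beta\in(0,1)$ and any real numbers $\mu_k$, and let
\[
\chi_k=\|\bv(\bx_k,\mu_k)\|+|\mu_k|^\beta .
\]
We replace \eqref{A1} and \eqref{A3} by
\begin{align}
f(\bx_k)-f(\bx_{k+1})&\ge\sigma\,\chi_k\,\|\bx_{k+1}-\bx_k\|,\tag{B1}\label{B1}\\
f(\bx_k)-f(\bx_{k+1})&\ge\kappa\,\alpha_k\,\chi_k^2,\tag{B3}\label{B3}
\end{align}
where $\sigma,\kappa>0$ and $\alpha_k\ge0$. We write $t_k=\sum_{j<k}\alpha_j$ and $L=\lim_k f(\bx_k)$. The letters $c$ and $C$ denote positive constants that do not depend on $k$ and may change from line to line.

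\begin{theorem}\label{thm:converge}
Let the tail of $\{\bx_k\}\subset\Omega$ satisfy \eqref{B1} and \eqref{A2}. If $\{f(\bx_k)\}$ is bounded below and $\bx^*\in\R^n$ is a cluster point, then $\sum_k\|\bx_{k+1}-\bx_k\|<\infty$ and $\bx_k\to\bx^*$. Moreover,
\begin{equation}\label{eq:L}
(f(\bx_k)-L)^{1-\theta}\le C\chi_k\quad\text{for all large }k
\end{equation}
holds with $\theta=\min\{1/N,1-\beta\}$, where $N\ge4$ depends only on $n$ and $d$.
\end{theorem}

\begin{theorem}\label{thm:rate}
In Theorem~\ref{thm:converge}, suppose that the tail also satisfies \eqref{B3} and that $t_k\to\infty$. For every $\theta\in(0,1/2]$ for which \eqref{eq:L} holds,
\[
\|\bx_k-\bx^*\|+(f(\bx_k)-L)^\theta=
\begin{cases}
O(e^{-ct_k})&\text{if }\theta=1/2,\\
O\bigl(t_k^{-\theta/(1-2\theta)}\bigr)&\text{if }\theta<1/2.
\end{cases}
\]
\end{theorem}

With $\mu_k=0$ and $\alpha_k=1$, these theorems contain McClatchey's, as well as the versions that follow from Theorem~\ref{thm:KP}. Nonzero $\mu_k$ allow a method to slow its approach to $\{q=0\}$, and so to keep $t_k$ growing. The \emph{damped gradient method} of Definition~\ref{def:method} does this. It backtracks along $-\bv(\bx_k,\mu_k)$, with $\mu_k$ given in closed form, and it uses only $p$, $q$ and their gradients. Our main result is a rate for this method at an arbitrary singularity.

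\begin{theorem}\label{thm:main}
There is $\gamma=\gamma(n,d)>0$ with the following property. Let $\{\bx_k\}$ be produced by the damped gradient method from any $\bx_0\in\Omega$. If $\{f(\bx_k)\}$ is bounded below and $\bx^*$ is a cluster point, then
\[
\|\bx_k-\bx^*\|+(f(\bx_k)-L)+\min_{j<k}\chi_j=O(k^{-\gamma}).
\]
The value $L$ lies in a finite set $\Sigma$ that depends only on $p$ and $q$. If $\bx^*\in\Omega$, then $\nabla f(\bx^*)=\bo$.
\end{theorem}

For comparison, consider \emph{steepest descent} with Armijo parameters $\sigma,\rho\in(0,1)$, the basic case of the line search discussed in \cite{McC,SU}. It sets $\bx_{k+1}=\bx_k-\alpha_k\nabla f(\bx_k)$, where $\alpha_k$ is the largest of $1,\rho,\rho^2,\dots$ for which $\bx_{k+1}\in\Omega$ and $f(\bx_k)-f(\bx_{k+1})\ge\sigma\alpha_k\|\nabla f(\bx_k)\|^2$. Write $\log^{[j]}$ for the $j$-fold iterated logarithm, with $\log^{[0]}k=k$. Write $a_k\asymp b_k$ if $cb_k\le a_k\le Cb_k$ for large $k$.

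\begin{theorem}\label{thm:steepest}
Let $f$ be bounded, and let a steepest descent sequence have a cluster point $\bx^*$ with $q(\bx^*)=0$. Take $\mu_k=0$ in \eqref{eq:L}.
\begin{enumerate}
\item If \eqref{A4} holds, then $f(\bx_k)-L=O(1/k)$, and $\|\bx_k-\bx^*\|=O(k^{-\theta})$ for every $\theta\in(0,1/2]$ for which \eqref{eq:L} holds.
\item If $\bx^*$ is an isolated zero of $q$, then $\|\bx_k-\bx^*\|=O(k^{-\gamma'})$ for some $\gamma'>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:slow}
Let $n\ge2$ and $2\rho(1-\sigma)>1$. There are a bounded rational function $f$ on $\R^n$ and a nonempty open set of starting points from which steepest descent satisfies
\[
\|\bx_k\|^2\asymp f(\bx_k)\asymp\|\nabla f(\bx_k)\|^2\asymp\frac1{\log^{[n-2]}k}.
\]
For $n=2$, these sequences satisfy \eqref{A4} at $\bx^*=\bo$.
\end{theorem}

The paper proceeds as follows.
\begin{itemize}
\item Section~\ref{sec:ineq} extends Theorem~\ref{thm:KP}, for rational functions, to the perturbed gradients $\bv(\bx,\mu)$. It also bounds $\mu$ by a power of the denominator.
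\item Section~\ref{sec:method} defines the damped gradient method and bounds its step sizes from below.
\item Section~\ref{sec:proofs} proves Theorems~\ref{thm:converge}--\ref{thm:main} and shows that $\beta<1$ is necessary.
\item Section~\ref{sec:applications} treats steepest descent, convergence in direction, and tensor approximation.
\end{itemize}

\section{On the assumptions (B1) and (B3)}

Two things must be shown. First, $\chi_k$ must satisfy a {\L}ojasiewicz inequality, although $\bw$ can be unbounded and $\mu\bw$ can cancel the gradient. Second, the denominator must decay slowly enough along the sequence that $t_k$ grows like a power of $k$. Both follow by differentiating along semialgebraic arcs.

We use the following standard facts \cite{BCR,vdD}. Sets defined by first-order formulas from semialgebraic sets are semialgebraic. A semialgebraic subset of $\R$ is a finite union of points and intervals. A semialgebraic family of nonempty sets has a semialgebraic selection. Finally, the members of a semialgebraic family of functions of one variable are piecewise $C^1$ and monotone, with a uniformly bounded number of pieces.

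\subsection{A {\L}ojasiewicz inequality holds for perturbed gradients}\label{sec:ineq}

The idea of following an arc on which the gradient is nearly minimal is taken from Kurdyka \cite{Kur}. Finiteness of the exponents that occur along arcs plays a similar role in \cite{KMP}. We record the standard form of it that we need.

\begin{lemma}\label{lem:arc}
Let $S_{\pi,t}\subset\R^b$, for $\pi\in\R^a$ and $t>0$, be a semialgebraic family of sets. Every sufficiently large integer $N$ has the following property. For each $\pi$, either $S_{\pi,t}$ is empty for all small $t$, or there is a $C^1$ arc $\bz(t)\in S_{\pi,t}$, $0<t<t_0$, each of whose coordinates $h$ satisfies
\[
|t\,h'(t)|\le N|h(t)|,\qquad\text{and}\qquad h'(t)=O(t^{1/N-1})\ \text{ if $h$ is bounded}.
\]
\end{lemma}

\begin{proof}
Select a point of each nonempty $S_{\pi,t}$, semialgebraically in $(\pi,t)$. The graphs of the coordinates of this selection are described by sign conditions on finitely many polynomials. Let $D$ be the sum of their degrees, and let $N>D$.

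Fix $\pi$ for which the first alternative fails. Then each coordinate $h$ is defined and $C^1$ on some interval $(0,t_0)$. Let $P(t,h)$ be the product of those polynomials describing its graph that do not vanish identically at this $\pi$. The graph has empty interior, so $P(t,h(t))=0$. By the Newton--Puiseux theorem, near $0$ the function $h$ is either zero or a convergent Laurent series in $t^{1/e}$ with $e\le D$. Its leading exponent is determined by an edge of the Newton polygon of $P$, and so has absolute value at most $D$. Both estimates follow by differentiating the series and decreasing $t_0$.
\end{proof}

\begin{theorem}\label{thm:ineq}
There is an integer $N=N(n,d)\ge4$ with the following property. For all $R>0$ and $L\in\R$ there are $c,C,\delta>0$ such that, for all $\bx\in\Omega$ with $\|\bx\|\le R$ and all $\mu\in\R$:
\begin{enumerate}
\item if $0<|f(\bx)-L|<\delta$ and $|\mu|\le|f(\bx)-L|/(2N)$, then
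\begin{equation}\label{eq:ineq1}
\|\bv(\bx,\mu)\|\ge c\,|f(\bx)-L|^{1-1/N};
\end{equation}
\item if $|q(\bx)|<\delta$ and $|f(\bx)|\le R$, then
\begin{equation}\label{eq:ineq2}
|\mu|\le C\,|q(\bx)|^{1/N}\bigl(1+\|\bv(\bx,\mu)\|\bigr).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Let the parameter $\pi$ consist of the coefficients of $p$ and $q$, the numbers $R$ and $L$, and a further number $\epsilon>0$. For $t>0$ define
\begin{align*}
E_t&=\{(\bx,\mu):\bx\in\Omega,\ \|\bx\|\le R,\ f(\bx)=L+t,\ |\mu|\le\epsilon t\},
&\psi(t)&=\inf_{E_t}\|\bv\|,\\
G_t&=\{(\bx,\mu):|q(\bx)|=t,\ \|\bx\|\le R,\ |f(\bx)|\le R,\ \mu\ne0\},
&\phi(t)&=\inf_{G_t}\frac{1+\|\bv\|}{|\mu|}.
\end{align*}
Consider the two semialgebraic families
\begin{gather*}
\{(\bx,\mu,q(\bx)):(\bx,\mu)\in E_t,\ \|\bv\|\le\psi(t)+t\},\\
\{(\bx,\mu,f(\bx)):(\bx,\mu)\in G_t,\ (1+\|\bv\|)/|\mu|\le\phi(t)+1\}.
\end{gather*}
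Their members are nonempty exactly when $E_t$, respectively $G_t$, is nonempty. Choose $N\ge4$ so that Lemma~\ref{lem:arc} applies to both. This $N$ depends only on $n$ and $d$. In particular it does not depend on $\epsilon$, so we may now set $\epsilon=1/(2N)$.

For part 1, changing the signs of $p$, $L$ and $\mu$ reduces us to the case $f(\bx)>L$. If $E_t$ is empty for small $t$, there is nothing to prove. Otherwise take an arc in the first family and differentiate $f(\bx(t))=L+t$:
\[
1=\langle\bv,\bx'\rangle+\mu\,\frac{(q\circ\bx)'}{q\circ\bx}
\le C(\psi(t)+t)\,t^{1/N-1}+\frac{t}{2N}\cdot\frac Nt .
\]
Hence $\psi(t)+t\ge t^{1-1/N}/(2C)$. Since $t=o(t^{1-1/N})$, this gives \eqref{eq:ineq1}.

For part 2 we may likewise assume that there is an arc in the second family. Along it, $\langle\bw,\bx'\rangle=(\log|q\circ\bx|)'=1/t$. Both $\bx$ and $f\circ\bx$ are bounded, so
\[
\frac{|\mu|}{t}=\bigl|(f\circ\bx)'-\langle\bv,\bx'\rangle\bigr|\le C\,t^{1/N-1}(1+\|\bv\|).
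\]
Thus $\phi(t)+1\ge t^{-1/N}/C$, and so $\phi(t)\ge t^{-1/N}/(2C)$ for small $t$. This is \eqref{eq:ineq2}.
\end{proof}

We fix this $N$ from now on, and put $\eta=1/(2N)$.

\begin{definition}
Let $\Sigma_R$ be the set of $L\in\R$ such that, for each $\epsilon>0$, there are $\bx\in\Omega$ and $\mu\in\R$ with $\|\bx\|\le R$ for which $|f(\bx)-L|$, $\|\bv(\bx,\mu)\|$ and $|\mu|$ are all less than $\epsilon$. Let $\Sigma=\bigcup_{R>0}\Sigma_R$.
\end{definition}

The set $\Sigma$ contains the critical values of $f$. The next statement is an analogue of the semialgebraic Sard theorem of \cite{KOS}.

\begin{proposition}\label{prop:sard}
The set $\Sigma$ is finite.
\end{proposition}

\begin{proof}
The sets $\Sigma$ and $\Sigma_R$ are semialgebraic. If $\Sigma$ is infinite, it is uncountable, so for some integer $R$ the set $\Sigma_R$ contains a bounded open interval $I$. Increasing $R$, we may assume that $I\subset[-R,R]$.

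Let $\epsilon\in(0,1)$, and consider the pairs $(\bx,\mu)$ with $\|\bx\|\le R$, $\|\bv\|<\epsilon$ and $|\mu|<\epsilon$. Their values $f(\bx)$ form a semialgebraic set that is dense in $I$, and so omits only finitely many points of $I$. For the remaining $s\in I$, select such a pair $(\bx_\epsilon(s),\mu_\epsilon(s))$ with $f(\bx_\epsilon(s))=s$, semialgebraically in $(\epsilon,s)$.

These pairs satisfy $|\mu|\le C|q|^{1/N}$ with $C$ independent of $\epsilon$. This follows from \eqref{eq:ineq2} when $|q|<\delta$, and from $|\mu|<1$ otherwise. Combining it with $|\mu|<\epsilon$ gives $|\mu|\le C\epsilon^{1/2}|q|^\eta$. Differentiating in $s$, we obtain
\[
1\le\epsilon\,\|\bx_\epsilon'\|+C\epsilon^{1/2}\,\bigl|(|q\circ\bx_\epsilon|^\eta)'\bigr|
\]
outside a finite set. The coordinates of $\bx_\epsilon$ and the function $|q\circ\bx_\epsilon|^\eta$ are bounded and have boundedly many monotone pieces, uniformly in $\epsilon$. Integration over $I$ therefore gives $|I|\le C\epsilon^{1/2}$, which is false for small $\epsilon$.
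\end{proof}

\subsection{A line search that satisfies the assumptions}\label{sec:method}

To first order, a step along $-\bv$ lowers $\log|q|$ at the rate $\langle\bw,\bv\rangle$. We penalize this rate, choosing $\bv$ to minimize
\[
-\langle\nabla f,\bv\rangle+\tfrac12\|\bv\|^2+\tfrac13|\langle\bw,\bv\rangle|^3 .
\]
Measuring a step by relative changes is the idea behind Dikin's affine scaling \cite{Dik}. A quadratic penalty, as in that method, would lead to the excluded value $\beta=1$. The cubic penalty leads to $\beta=3/4$ and has an explicit minimizer.

\begin{definition}[Damped gradient method]\label{def:method}
Fix $\sigma,\rho\in(0,1)$. Given $\bx_k\in\Omega$, put $\bw_k=\bw(\bx_k)$, $b_k=\langle\bw_k,\nabla f(\bx_k)\rangle$ and
\[
u_k=\frac{2b_k}{1+\sqrt{1+4\|\bw_k\|^2|b_k|}},\qquad
\mu_k=u_k|u_k|,\qquad
\bv_k=\nabla f(\bx_k)-\mu_k\bw_k .
\]
Set $\bx_{k+1}=\bx_k-\alpha_k\bv_k$, where $\alpha_k$ is the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ such that
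\begin{align}
|q(\bx_k)|&\le\bigl(1+\alpha(2|u_k|+|q(\bx_k)|)\bigr)\,|q(\bx_k-\alpha\bv_k)|,\label{eq:T1}\\
f(\bx_k)-f(\bx_k-\alpha\bv_k)&\ge\sigma\alpha\,\langle\nabla f(\bx_k),\bv_k\rangle.\label{eq:T2}
\end{align}
For this method, $\chi_k$ is formed with these $\mu_k$ and with $\beta=3/4$.
\end{definition}

Test \eqref{eq:T1} ensures that the trial point lies in $\Omega$. Test \eqref{eq:T2} is Armijo's. The number $u_k$ solves $u_k+\|\bw_k\|^2u_k|u_k|=b_k$, and so
\begin{equation}\label{eq:identities}
\langle\bw_k,\bv_k\rangle=u_k,\qquad
\langle\nabla f(\bx_k),\bv_k\rangle=\|\bv_k\|^2+|u_k|^3,\qquad
\|\bv_k\|\le\|\nabla f(\bx_k)\|.
\end{equation}
The last inequality follows from the second identity by Cauchy--Schwarz.

\begin{lemma}\label{lem:step}
For each $R$ there is $c>0$ such that, if $\|\bx_k\|\le R$, then the line search terminates and $\alpha_k\ge c|q(\bx_k)|^6$. The same holds for steepest descent.
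\end{lemma}

\begin{proof}
Put $Q=|q(\bx_k)|$, which is bounded in terms of $R$. On the ball of radius $R+1$, the quotient rule gives $\|\nabla f\|\le C|q|^{-2}$ and $\|\nabla^2f\|\le C|q|^{-3}$. By \eqref{eq:identities}, $\|\bv_k\|\le CQ^{-2}$ and $|u_k|\le CQ^{-3}$. It suffices to show that every $\alpha\le c_0Q^6$ passes both tests when $c_0$ is small.

For such $\alpha$ the step has length at most $Cc_0Q^4$. The segment it traverses therefore lies in the larger ball, and $|q|\ge Q/2$ on it. Taylor's formula and \eqref{eq:identities} give
\[
f(\bx_k)-f(\bx_k-\alpha\bv_k)\ge\alpha\,(1-C\alpha Q^{-3})\,\langle\nabla f(\bx_k),\bv_k\rangle,
\]
which implies \eqref{eq:T2}. With $\nabla f(\bx_k)$ in place of $\bv_k$, this also proves the claim for steepest descent.

Next let $h=\alpha(2|u_k|+Q)$, so that $h\le1$ for small $c_0$. Taylor's formula for $q$ gives
\[
\frac{q(\bx_k-\alpha\bv_k)}{q(\bx_k)}\ge1-\alpha|u_k|-C\alpha^2Q^{-5}\ge1-\frac h2\ge\frac1{1+h},
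\]
which implies \eqref{eq:T1}.
\end{proof}

\begin{lemma}\label{lem:conditions}
The damped gradient method satisfies \eqref{A2}. It satisfies \eqref{B1} and \eqref{B3} with both constants equal to $\sigma/2$.
\end{lemma}

\begin{proof}
Here $\chi_k=\|\bv_k\|+|u_k|^{3/2}$. By \eqref{eq:T2} and \eqref{eq:identities},
\[
f(\bx_k)-f(\bx_{k+1})\ge\tfrac\sigma2\,\alpha_k\chi_k^2\ge\tfrac\sigma2\,\chi_k\|\bx_{k+1}-\bx_k\|.
\]
If the left side vanishes, then $\chi_k=0$, and hence $\bv_k=\bo$.
\end{proof}

\subsection{Proofs of the convergence theorems}\label{sec:proofs}

Write $s_k=f(\bx_k)-L$. Once Theorem~\ref{thm:ineq} is available, the first two proofs follow the pattern of \cite{AMA,SU,FGP}.

\begin{proof}[Proof of Theorem~\ref{thm:converge}]
Discard finitely many terms, so that the assumptions hold for all $k$. By \eqref{B1} the values are nonincreasing, so $L$ is finite and $s_k\downarrow0$. If some $s_k$ is zero, then \eqref{A2} makes the sequence eventually constant, and all the claims hold. Assume that every $s_k$ is positive.

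Apply Theorem~\ref{thm:ineq} with $R=\|\bx^*\|+1$. Suppose that $s_k<\min\{\delta,1\}$ and $\|\bx_k-\bx^*\|<1$. If $|\mu_k|\le s_k/(2N)$, then $\chi_k\ge cs_k^{1-1/N}$ by \eqref{eq:ineq1}. Otherwise $\chi_k\ge(s_k/(2N))^\beta$. In both cases $s_k^{1-\theta}\le C\chi_k$ with $\theta=\min\{1/N,1-\beta\}$. By \eqref{B1} and the concavity of $s^\theta$,
\begin{equation}\label{eq:onestep}
\|\bx_{k+1}-\bx_k\|\le Cs_k^{\theta-1}(s_k-s_{k+1})\le C_1(s_k^\theta-s_{k+1}^\theta)
\end{equation}
for a fixed constant $C_1$.

Since $\bx^*$ is a cluster point, some $k_0$ satisfies $s_{k_0}<\min\{\delta,1\}$ and $\|\bx_{k_0}-\bx^*\|+C_1s_{k_0}^\theta<1$. By induction and telescoping, $\|\bx_k-\bx^*\|<1$ and \eqref{eq:onestep} hold for all $k\ge k_0$. This proves \eqref{eq:L} and finite length. The limit must be $\bx^*$, and
\begin{equation}\label{eq:tail}
\|\bx_k-\bx^*\|\le\sum_{j\ge k}\|\bx_{j+1}-\bx_j\|\le Cs_k^\theta
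\end{equation}
for large $k$.
\end{proof}

The derivation of \eqref{eq:onestep} and \eqref{eq:tail} applies to every $\theta\in(0,1/2]$ for which \eqref{eq:L} holds.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We may again assume that $s_k>0$. For large $k$, \eqref{B3} and \eqref{eq:L} give $s_k-s_{k+1}\ge c\alpha_ks_k^{2-2\theta}$. If $\theta=1/2$, then $s_{k+1}\le e^{-c\alpha_k}s_k$, so $s_k=O(e^{-ct_k})$. If $\theta<1/2$, the convexity of $s^{2\theta-1}$ gives
\[
s_{k+1}^{2\theta-1}-s_k^{2\theta-1}\ge(1-2\theta)s_k^{2\theta-2}(s_k-s_{k+1})\ge c\alpha_k,
\]
so $s_k=O(t_k^{-1/(1-2\theta)})$. Now apply \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:conditions} and Theorem~\ref{thm:converge}, the sequence has finite length and converges to $\bx^*$. Since $N\ge4$, inequality \eqref{eq:L} holds with $\theta=1/N$. We claim that
\begin{equation}\label{eq:denominator}
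|q(\bx_k)|^{-\eta}\le C(1+t_k).
\end{equation}
This is clear if $q(\bx^*)\ne0$. If $q(\bx^*)=0$, then \eqref{eq:ineq2} applies for large $k$ and gives
\[
|u_k|=|\mu_k|^{1/2}\le C|q(\bx_k)|^\eta(1+\|\bv_k\|).
\]
Also $|q(\bx_k)|\le|q(\bx_k)|^\eta$ for large $k$. Using \eqref{eq:T1} and $\eta\le1$, we find that
\begin{align*}
|q(\bx_{k+1})|^{-\eta}
&\le|q(\bx_k)|^{-\eta}\Bigl(1+C\alpha_k|q(\bx_k)|^\eta(1+\|\bv_k\|)\Bigr)\\
&=|q(\bx_k)|^{-\eta}+C\alpha_k+C\|\bx_{k+1}-\bx_k\|.
\end{align*}
Summing, and using finite length, proves \eqref{eq:denominator}.

Lemma~\ref{lem:step} now gives $\alpha_k\ge c(1+t_k)^{-12N}$. By convexity,
\[
(1+t_{k+1})^{12N+1}-(1+t_k)^{12N+1}\ge(1+t_k)^{12N}\alpha_k\ge c,
\]
so $t_k\ge ck^{1/(12N+1)}$ for large $k$. Theorem~\ref{thm:rate} gives $\|\bx_k-\bx^*\|+s_k=O(t_k^{-1/(N-2)})$. Summing \eqref{B3} gives $\min_{j<k}\chi_j=O(t_k^{-1/2})$. The stated rate follows with
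\[
\gamma=\frac1{(N-2)(12N+1)}.
\]

Finally, $\sum\alpha_k\chi_k^2<\infty$ and $\sum\alpha_k=\infty$, so $\chi_k\to0$ along a subsequence. Hence $L\in\Sigma$, which is finite by Proposition~\ref{prop:sard}. If $\bx^*\in\Omega$, then $\bw_k$ is bounded, and $\nabla f(\bx_k)=\bv_k+\mu_k\bw_k\to\bo$ along that subsequence.
\end{proof}

Since $t_k\le k$, the proof also shows that the $k$th line search tries only $O(\log k)$ step sizes.

\begin{remark}[The hypotheses of Theorem~\ref{thm:converge}]
On $\R^3$ let $f(x,y,z)=x^2/(x^2+y^2)+y^2$, with $q=x^2+y^2$. Take $\bx_k=(0,2^{-k},z_k)$ and $\mu_k=4^{-k}$. Then $f(\bx_k)=4^{-k}$, $\bv(\bx_k,\mu_k)=\bo$ and $\chi_k=4^{-\beta k}$.

For $z_k=(-1)^k2^{-k/2}$, condition \eqref{B1} holds with $\beta=3/4$, while \eqref{A1} fails. So \eqref{B1} is strictly weaker than \eqref{A1}. For $z_k=(-1)^k$, conditions \eqref{B1} and \eqref{A2} hold with $\beta=1$, and there are two cluster points. So $\beta<1$ is necessary.

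The lower bound on the values is necessary too. For $f(x,y)=-1/x^2$, the sequence $(2^{-2^k},(-1)^k)$ satisfies \eqref{A1} and \eqref{A2} and has two cluster points.
\end{remark}

\section{Steepest descent, an example, and implications}\label{sec:applications}

Steepest descent satisfies \eqref{A1} and \eqref{A2}, so Theorem~\ref{thm:converge} applies to it with $\mu_k=0$. It has no safeguard like \eqref{eq:denominator}, however, and its speed depends on the singularity.

\begin{proof}[Proof of Theorem~\ref{thm:steepest}]
Translate so that $\bx^*=\bo$. Then $\bx_k\to\bo$. Every $s_k$ is positive, since otherwise the sequence would be eventually constant in $\Omega$. We first prove a form of the Bochnak--{\L}ojasiewicz inequality \cite{BL}:
\begin{equation}\label{eq:BL}
\|\bx_k\|\,\|\nabla f(\bx_k)\|\ge cs_k\quad\text{for large }k.
\end{equation}
Let $\psi(t)$ be the infimum of $\|\bx\|\|\nabla f(\bx)\|$ over $\|\bx\|\le1$ and $f(\bx)=L+t$. Lemma~\ref{lem:arc} gives an arc in these level sets with $\|\bx\|\|\nabla f\|\le\psi(t)+t^2$ and $\|\bx'\|\le C\|\bx\|/t$. Then $1=\langle\nabla f,\bx'\rangle\le C(\psi(t)+t^2)/t$, and \eqref{eq:BL} follows.

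\emph{Part 1.} By \eqref{A4}, $|q_m(\bx_k)|\ge c\|\bx_k\|^m$ for large $k$. Hence there is $\epsilon\in(0,1/2)$ such that, for large $k$, we have $|q|\ge c\|\bx_k\|^m$ on the ball of radius $\epsilon\|\bx_k\|$ about $\bx_k$. Since $|p|\le C|q|$, the polynomial $p$ vanishes to order at least $m$ at $\bo$. On that ball, the quotient rule therefore gives
\[
\|\nabla f\|\le C\|\bx_k\|^{-1},\qquad\|\nabla^2f\|\le C\|\bx_k\|^{-2}.
\]
So every step with $\alpha\le c\|\bx_k\|^2$ stays in the ball and passes Armijo's test. Thus $\alpha_k\ge c\|\bx_k\|^2$, and \eqref{eq:BL} gives $s_k-s_{k+1}\ge cs_k^2$. It follows that $1/s_{k+1}-1/s_k\ge c$, so $s_k=O(1/k)$. The bound on $\|\bx_k\|$ follows from \eqref{eq:tail}.

\emph{Part 2.} Consider only large $k$, so that $s_k,\|\bx_k\|\le1$. Put $d_k=(s_k-s_{k+1})/s_k$. By \eqref{A1} and \eqref{eq:BL}, $\|\bx_{k+1}\|\le(1+Kd_k)\|\bx_k\|$ for some $K>0$. The quantity $P_k=\|\bx_k\|s_k^{K+1}$ therefore satisfies $P_{k+1}\le e^{-d_k}P_k$.

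Since the zero of $q$ is isolated, there is $b\ge1$ with $|q(\bx)|^6\ge c\|\bx\|^b$ near $\bo$, by {\L}ojasiewicz's inequality \cite[\S2.6]{BCR}. Lemma~\ref{lem:step} and \eqref{eq:BL} give
\[
d_k\ge\frac{\sigma\alpha_k\|\nabla f(\bx_k)\|^2}{s_k}\ge c\|\bx_k\|^bs_k\ge cP_k^b .
\]
Hence $P_{k+1}^{-b}\ge(1+bd_k)P_k^{-b}\ge P_k^{-b}+c$, and $P_k=O(k^{-1/b})$. By \eqref{eq:tail}, $\|\bx_k\|^{1+(K+1)/\theta}\le CP_k$, which gives the claim.
\end{proof}

Part 1 supplies a rate for the example in \cite[Figure 1]{McC}. Part 2 covers every bounded rational function of two variables written in lowest terms. Indeed, each zero of $q$ is then also a zero of $p$, and coprime polynomials in two variables have finitely many common zeros.

\subsection{Example: iterated logarithms}\label{sec:example}

The function in Theorem~\ref{thm:slow} is
\begin{equation}\label{eq:example}
f=\frac g{1+g},\qquad
g(\by)=\frac12\Bigl(y_1^2+\frac{y_2^2}{y_1^2}+\dots+\frac{y_n^2}{y_{n-1}^2}\Bigr).
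\end{equation}
Precisely, $f=p/q$ with $p=\Pi g$ and $q=\Pi(1+g)$, where $\Pi=(y_1\cdots y_{n-1})^2$. These are polynomials, $0\le f\le1$, and the origin is an essential singularity. For $n=2$ the lowest homogeneous part of $q$ is $y_1^2+y_2^2/2$, so \eqref{A4} holds for every sequence in $\Omega$.

The mechanism is as follows. The last coordinate zigzags across a valley of width $y_{n-1}$, which holds the step size at the order of $y_{n-1}^2$. Meanwhile each of $y_2,\dots,y_{n-1}$ becomes exponentially small in terms of its predecessor, so the valley closes much faster than $y_1$ decreases. Zigzagging is classical for quadratics \cite{Aka}, and the effect of valley width on block coordinate descent is studied in \cite{MYB}. The full proof of Theorem~\ref{thm:slow} is in Appendix~\ref{app}.

These sequences satisfy \eqref{eq:L} with $\theta=1/2$, so \eqref{A3} would force geometric convergence. The case $n=2$ thus shows that part 1 of Theorem~\ref{thm:steepest} cannot be improved in general. The cases $n\ge3$ show that steepest descent has no general polynomial rate.

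The damped method converges to the same point at a polynomial rate from the same starting points. Indeed, the appendix allows the starting values of $f$ to be as small as we like, and so smaller than $1/2$ and than every positive element of $\Sigma$. The set $\{f\le1/2\}$ is bounded, so Theorem~\ref{thm:main} applies and gives $L=0$. Then $g\to0$, which forces $\bx^*=\bo$.

\subsection{Rates of convergence in direction}

For homogeneous problems, the cluster point required by Theorem~\ref{thm:main} can be guaranteed.

\begin{corollary}\label{cor:direction}
Let $p$ and $q$ be homogeneous of degree $d$, and let $f=p/q$ be bounded below. Apply the damped gradient method to
\[
F(\bx)=f(\bx)+\frac{(\|\bx\|^2-1)^2}{\|\bx\|^2},
\]
written with denominator $q(\bx)\|\bx\|^2$. From every starting point in the domain of $F$, both $\bx_k/\|\bx_k\|$ and $f(\bx_k)$ converge at the rate $O(k^{-\gamma})$, where $\gamma=\gamma(n,d+4)$. Moreover, there is $\epsilon>0$ such that $f(\bx_k)\to\inf f$ whenever $\|\bx_0\|=1$ and $f(\bx_0)<\inf f+\epsilon$.
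\end{corollary}

\begin{proof}
Since $F(\bx_k)\le F(\bx_0)$ and $f$ is bounded below, the iterates lie in a compact annulus that omits $\bo$. Theorem~\ref{thm:main} therefore applies to $F$. The maps $F-f$ and $\bx\mapsto\bx/\|\bx\|$ are Lipschitz on the annulus, which gives the rates.

By homogeneity, $\inf F=\inf f$. Choose $\epsilon$ so that the finite set $\Sigma$ associated with $F$ does not meet $(\inf f,\inf f+\epsilon)$. For the stated starting points we then have $F(\bx_k)\to\inf f$, and $\inf f\le f(\bx_k)\le F(\bx_k)$.
\end{proof}

\subsection{Consequences for tensor approximation}

Let $\mathcal T$ be a real tensor. Let $\tau(\bx)$ be the sum of the $r$ separable tensors whose factors are listed in $\bx$. The scale-free error considered in \cite{McC} is
\[
\hat f(\bx)=\min_{a\in\R}\|\mathcal T-a\,\tau(\bx)\|^2
=\|\mathcal T\|^2-\frac{\langle\mathcal T,\tau(\bx)\rangle^2}{\|\tau(\bx)\|^2}.
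\]
It is a bounded quotient of homogeneous polynomials of equal degree, so Corollary~\ref{cor:direction} applies.

McClatchey argued that normalized line search iterates for $\hat f$ are likely to converge, because \eqref{A4} excludes only a null set of directions. For the damped method, Corollary~\ref{cor:direction} gives convergence at a polynomial rate for every target, every rank and every start with $\tau(\bx_0)\ne0$. The exponent depends only on $r$ and the shape of the tensor. From a sufficiently good initial approximation, the error tends to its infimum at a polynomial rate, whether or not a best approximation exists.

\section{Concluding remarks}

A condition on the direction of approach is not needed for convergence to an essential singularity, but it does govern the speed of steepest descent. Under \eqref{A4} the values converge at the rate $O(1/k)$, and without it they can converge like the reciprocal of an iterated logarithm. Damping the relative change of the denominator restores a polynomial rate at every singularity of every rational function.

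The exponent $\gamma(n,d)$ has not been made explicit, and the constants in our rates depend on the sequence. As with other first-order methods, the limit value need not be a minimum. Theorem~\ref{thm:slow} is proved only for $2\rho(1-\sigma)>1$, and we do not know whether steepest descent can be slower still.

\appendix
\section{Full proof of Theorem~\ref{thm:slow}}\label{app}

Let $f$ and $g$ be as in \eqref{eq:example}. The claim about \eqref{A4} was checked in Section~\ref{sec:example}. Choose $\zeta\in(0,1/2)$ with
\[
1+\zeta<2\rho(1-\sigma),\qquad 2(1-\sigma)<2-\zeta,
\]
and put $A=\sqrt\zeta$ and $B=4/(\zeta A)$. Write $y_0=1$, $r_i=y_i/y_{i-1}$ and $\xi=y_n/(y_1y_{n-1}^2)$, so that $g=\frac12\sum_{i=1}^n r_i^2$. The starting points form the nonempty open set
\[
W=\{\by:\ 0<y_1<\epsilon,\quad 0<y_i<y_{i-1}^4\ \ (2\le i\le n-1),\quad A<|\xi|<B\}.
\]
In Steps 1--4 all constants depend only on $n$, $\sigma$, $\rho$ and $\zeta$, and $\epsilon$ is sufficiently small in terms of them.

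\medskip\noindent\emph{Step 1: the trial points.}
On $W$ we have $|r_{i+1}|/r_i=O(y_1)$ for $1\le i\le n-1$. Indeed, this ratio is at most $y_i^2$ if $i\le n-2$, and it equals $|\xi|y_1y_{n-2}$ if $i=n-1$. With $r_{n+1}=0$, it follows that
\[
\partial_ig=\frac{r_i^2-r_{i+1}^2}{y_i}=\omega_i\,\frac{y_i}{y_{i-1}^2},
\qquad 1-O(y_1^2)\le\omega_i\le1,\quad\omega_n=1 .
\]
The quotient $y_i/y_{i-1}^2$ equals $y_1$ for $i=1$ and $\xi y_1$ for $i=n$. For the other indices it is at most $y_1^2$. Hence
\begin{equation}\label{eq:sizes}
g=\tfrac12y_1^2(1+O(y_1)),\qquad\|\nabla g\|^2=y_1^2(1+\xi^2+O(y_1)).
\end{equation}

A trial step $\alpha\in(0,1]$ leads to $\by'=\by-a\nabla g$, where $a=\alpha/(1+g)^2$. Primes will denote values at $\by'$. We have $y_i'=(1-\delta_i)y_i$, where $\delta_0=0$ and $\delta_i=\omega_ia/y_{i-1}^2$ for $i\ge1$. Put $\lambda=\delta_n=a/y_{n-1}^2$. Then
\begin{equation}\label{eq:deltas}
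\delta_i/\delta_{i+1}=O(y_1^2)\quad(1\le i\le n-1),\qquad
\delta_{n-1}\le\lambda r_{n-1}^2,\qquad
\lambda r_n^2=a\xi^2y_1^2 .
\end{equation}
If $\delta_i=1$ for some $i\le n-1$, then $\Pi'=0$. In that case $f(\by')$ is undefined or equal to $1$, and the trial is rejected. Otherwise $r_i'=r_i(1-\delta_i)/(1-\delta_{i-1})$, and Armijo's test reads
\begin{equation}\label{eq:armijo}
g-g'\ge\sigma a\|\nabla g\|^2\,\frac{1+g'}{1+g}.
\end{equation}
Let $\Lambda=2(1-\sigma)(1+\xi^{-2})$, which is bounded on $W$.

\medskip\noindent\emph{Step 2: an accepted trial has $\lambda\le\Lambda+Cy_1$.}
Suppose first that $\delta_{n-1}>2$. Then $n\ge3$, because $\delta_1\le1$. Since $\lambda>\delta_{n-1}$,
\[
|r_n'|=|r_n|\,\frac{\lambda-1}{\delta_{n-1}-1}\ge\frac{|r_n|}{r_{n-1}^2}
=\frac{|\xi|y_1y_{n-2}^2}{y_{n-1}}\ge\frac{Ay_1}{y_{n-2}^2}\ge\frac A{y_1}.
\]
So $g'>g$, and the trial is rejected.

Suppose next that $\delta_{n-1}\le2$. Then $(r_n')^2\ge(1-\lambda)^2r_n^2$. For $i\le n-1$ we have $(r_i')^2\ge(1-2\delta_i)r_i^2$. This is trivial when $\delta_i\ge1/2$, and otherwise it follows from $0\le\delta_{i-1}\le\delta_i<1/2$. Also $\delta_ir_i^2\le a(y_i/y_{i-1}^2)^2$. Summing over $i$ and using \eqref{eq:deltas}, we get
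\[
g-g'\le ay_1^2\bigl(1+\xi^2-\tfrac12\lambda\xi^2+Cy_1\bigr).
\]
By \eqref{eq:sizes}, the right side of \eqref{eq:armijo} is at least $\sigma ay_1^2(1+\xi^2-Cy_1)$. Comparing the two bounds proves the claim.

\medskip\noindent\emph{Step 3: every trial with $\lambda\le\Lambda-Cy_1$ is accepted.}
If $\lambda\le\Lambda$, then \eqref{eq:deltas} gives $\delta_i=O(\lambda y_1^2)$ for $i\le n-1$. The term $r_1^2/2$ decreases by $ay_1^2(1+O(y_1))$. The terms $r_i^2/2$ with $2\le i\le n-1$ do not increase. Finally, $(r_n')^2=r_n^2\bigl((1-\lambda)^2+O(\lambda y_1)\bigr)$. Thus
\[
g-g'\ge ay_1^2\bigl(1+\xi^2-\tfrac12\lambda\xi^2-Cy_1\bigr).
\]
If $\lambda\le\Lambda-Cy_1$ with a larger constant $C$, this is at least $\sigma a\|\nabla g\|^2$. Then $g'<g$, and \eqref{eq:armijo} holds.

\medskip\noindent\emph{Step 4: $W$ is invariant.}
The first trial, $\alpha=1$, has $\lambda\ge1/(2y_1^2)$ and is rejected. By Steps 2 and 3, the accepted trial satisfies $\rho(\Lambda-Cy_1)\le\lambda\le\Lambda+Cy_1$. Therefore
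\begin{equation}\label{eq:lambda}
\lambda=\nu(1+\xi^{-2})\quad\text{for some }\nu\in[1+\zeta,\,2-\zeta].
\end{equation}
In particular $0<\delta_i=O(y_1^2)$ for $1\le i\le n-1$, so $0<y_i'<y_i$ for these $i$. For $2\le i\le n-1$, \eqref{eq:deltas} gives $1-\delta_i\le1-4\delta_{i-1}\le(1-\delta_{i-1})^4$, and hence $y_i'<(y_{i-1}')^4$. Lastly,
\[
|\xi'|=\frac{(\nu-1)|\xi|+\nu/|\xi|}{(1-\delta_1)(1-\delta_{n-1})^2}.
\]
The numerator is at least $2\sqrt{\nu(\nu-1)}\ge2A$. It is at most $(1-\zeta)B+2/A=(1-\zeta/2)B$. The denominator lies in $[1-Cy_1,1]$. So $A<|\xi'|<B$, and $\by'\in W$.

\medskip\noindent\emph{Step 5: the rate.}
Let $\by$ now run through the iterates $\bx_k$, and let $\Delta$ denote the increment from $k$ to $k+1$. Put $Y_i=y_i^{-2}$ for $0\le i\le n-1$. By \eqref{eq:lambda}, $aY_{n-1}=\lambda\asymp1$. For $1\le i\le n-1$, the number $\delta_i\asymp aY_{i-1}$ is small, so
\[
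\Delta\log Y_i\asymp aY_{i-1},\qquad
\Delta(Y_i^{1/2})\asymp aY_{i-1}Y_i^{1/2},\qquad
\Delta Y_i\asymp aY_{i-1}Y_i .
\]
Define $\ell_{n-1}=k$, and $\ell_i=\log Y_{i+1}$ for $1\le i\le n-2$. Then $\Delta\ell_i\asymp aY_i$ for all $1\le i\le n-1$. On $W$ we have $1\le Y_{i-1}\le Y_i^{1/2}$ and $Y_0=1$. Consequently
\[
c\,\Delta(Y_i^{1/2})\le\Delta\ell_i\le C\,\Delta Y_i,\qquad\Delta\ell_1\asymp\Delta Y_1 .
\]
Since $\ell_{n-1}\to\infty$, downward induction on $i$ shows that $Y_i\to\infty$ and $\ell_i\to\infty$ for $1\le i\le n-1$. Summing the increments then gives $cY_i^{1/2}\le\ell_i\le CY_i$ for large $k$, and $Y_1\asymp\ell_1$. Taking logarithms, we obtain $\ell_{i-1}=\log Y_i\asymp\log\ell_i$ for $2\le i\le n-1$. Hence
\[
y_1^{-2}=Y_1\asymp\ell_1\asymp\log^{[n-2]}k .
\]
On $W$ we have $\|\by\|\asymp y_1$, and \eqref{eq:sizes} gives $f\asymp\|\nabla f\|^2\asymp y_1^2$. The theorem follows. \qed

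\end{document}
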